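# On Cones of Nonnegative Regularized Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang used linear matrix inequalities (LMIs) to describe the quadratic functions that are nonnegative on a convex quadratic region cut by a half-space. We extend their theorem to quadratic functions that carry a regularization term such as $\varphi(\|x\|)$, where $\varphi'$ is convex and $\varphi'(u)/u$ is nondecreasing. Any number of cuts is allowed, provided that they do not intersect inside the region. We obtain the lifted convex hull in closed form, from a matrix decomposition that is optimal for all such $\varphi$ at once. Both conditions on $\varphi$ are necessary for this formula. If $\varphi$ is a polynomial satisfying the conditions, plus positive multiples of rational powers $u^p$ with $p>2$, then the hull has an LMI description. In particular, the cubic regularization subproblem has an exact SDP formulation over a half-space, over a slab, and over a concentric ball with non-intersecting cuts.

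**Keywords:** LMI, SDP, Cubic Regularization, Trust Region, S-Procedure, Matrix Decomposition.

**AMS subject classification:** 90C22, 90C20, 90C26.

## 1 Introduction

A quadratic model is reliable only near the point where it was built. One can confine the step to a ball, which gives the trust region subproblem. One can also add a penalty $\sigma\|x\|^p$, which for $p=3$ gives cubic regularization [8]. Without further constraints, both problems have exact convex reformulations. In this paper we ask what happens to the second one when linear constraints are added.

For the trust region much is known. Theorem 3 of Sturm and Zhang [13] characterizes by LMIs the quadratic functions that are nonnegative on a set defined by one concave quadratic inequality and one linear inequality. Two parallel cuts of a ball were treated by Ye and Zhang [15] and by Burer and Anstreicher [4]. Burer and Yang [5] allowed any number of cuts that do not intersect in the ball. Other extensions concern domains with hollows [14] and the intersection of two balls; see [3]. The functions in all these results are quadratic.

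For regularized functions, Zeng and Pong [16] prove strong duality for a quadratic plus a convex function of $\|x\|^2$, and Song, Xia and Liu [12] study the local minimizers. Zhou, Liu, Nie and Tang [17] analyze an SDP relaxation of the unconstrained cubic-quartic problem. Hsia, Sheu and Yuan [6] admit a fixed number of linear constraints and solve the case $p=4$ by enumerating faces; see also [18] on constrained cubic regularization. We know of no earlier exact SDP formulation of the cubic subproblem with even one linear constraint. Adding the regularizer to the formulation of [13] in the obvious way leaves a gap, as Section 6 shows.

Call $\varphi$ *admissible* if $\varphi'$ is convex and $\varphi'(u)/u$ is nondecreasing. For non-intersecting cuts we prove the following.

1. For every admissible $\varphi$, the cone generated by the lifted points and their regularization values has a closed form (Theorem 1). The case $\varphi=0$ gives Theorem 3 of [13] and the theorem of [5]. The formula fails for every continuous $\varphi$ that is not admissible (Proposition 2).
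2. One rank-one decomposition is optimal for all admissible $\varphi$. For a single cut it has exactly $\operatorname{rank}(X)$ terms, where Proposition 5 of [13] may use one more.
3. The cone has an LMI description if $\varphi$ is an admissible polynomial plus positive multiples of rational powers $u^p$, $p>2$ (Theorem 2). The extra LMIs for each cut have a size that is independent of the dimension.

From [13] we take the basic rank-one decomposition and the device of splitting off the vector $Xa$. What is new is the effect of this splitting on the regularizer, and its expression by LMIs.

Section 2 contains the definitions, and Section 3 relates the cone to global optimization. In Section 4 we bound the regularization term from below. Section 5 constructs a decomposition that attains the bound, and derives an S-procedure. The LMIs follow in Section 6, and Section 7 concludes.

**Notation.** We write $X\bullet Y=\operatorname{tr}XY$ and $s_+=\max\{s,0\}$. The set of finite nonnegative combinations of elements of $S$ is $\operatorname{cone}S$. Coordinates in $\Re^{n+1}$ are numbered from $0$. For a quadratic function $f$, the symmetric matrix $\mathrm M(f)$ satisfies $f(x)=y^{\mathrm T}\mathrm M(f)y$ at $y=(1,x)$.

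## 2 Preliminaries

Fix $e\in\Re^{n+1}$ and matrices $R,B$ with $n+1$ columns. Let
$$L=\{y\mid \|Ry\|\le e^{\mathrm T}y\},\qquad Q=ee^{\mathrm T}-R^{\mathrm T}R,\qquad G=B^{\mathrm T}B .$$
We call $L$ a *quadratic cone with form* $Q$. Note that $y^{\mathrm T}Qy\ge0$ if and only if $y\in L\cup(-L)$. A point of $L$ with $y^{\mathrm T}Qy>0$ is interior to $L$. For $y\in L$ put
$$\alpha(y)=\sqrt{y^{\mathrm T}Qy},\qquad \beta(y)=\|By\| .$$
Both functions are positively homogeneous, and $\beta$ is convex. The function $\alpha$ is concave, because $\alpha(y)=\max\{s\mid\|(Ry,s)\|\le e^{\mathrm T}y\}$. For $0<u<\infty$, the set
$$L_u=\{y\in L\mid\beta(y)\le u\alpha(y)\}=\{y\mid\|(uRy,By)\|\le ue^{\mathrm T}y\}$$
is a quadratic cone with form $u^2Q-G$. We set $L_\infty=L$.

Fix $\Delta\in(0,\infty]$ and cuts $a_1,\dots,a_m\in\Re^{n+1}$, where $m\ge 1$. Let
$$C=L_\Delta,\qquad P=\{y\mid a_i^{\mathrm T}y\ge0,\ i=1,\dots,m\}.$$
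The choice $m=1$, $a_1=0$ means that there is no cut. Throughout the paper the cuts are *non-intersecting* in $C$:
$$y\in C\text{ and }a_i^{\mathrm T}y=0\text{ for some }i\quad\Longrightarrow\quad y\in P. \tag{1}$$
For one cut this is automatic. For a ball it follows from the hypothesis of [5], once redundant cuts are deleted.

Let $I=[0,\Delta]\cap\Re$. A continuous function $\varphi:I\to\Re$ is **admissible** if it is differentiable on $(0,\Delta)$, and on that interval $\varphi'$ is convex and $\varphi'(u)/u$ is nondecreasing. The last condition says that $\varphi(\sqrt r)$ is convex in $r$. Admissible functions form a convex cone. It contains $u^p$ for $p\ge2$, $-u^p$ for $1\le p\le2$, $(u-t)_+^2$ for $t\ge0$, and $u^2\log u^2$.

Define $\Psi(\alpha,\beta)=\alpha^2\varphi(\beta/\alpha)$ for $\alpha>0$ and $\beta/\alpha\in I$, and $\Psi(0,0)=0$. If $\Delta=\infty$, define also
$$\Psi(0,\beta)=\beta^2\varphi_\infty\quad(\beta>0),\qquad \varphi_\infty=\lim_{u\to\infty}\varphi(u)/u^2\in(-\infty,\infty].$$
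For $0<v<\Delta$, let
$$\lambda(v)=\frac{\varphi'(v)}{2v},\qquad \mu(v)=\varphi(v)-\lambda(v)v^2,\qquad \chi_v(u)=\varphi(u)-\mu(v)-\lambda(v)u^2 .$$
A continuous convex function is the supremum of its tangents. Applied to $\varphi(\sqrt r)$, this gives $\chi_v\ge0$ and
$$\Psi(\alpha,\beta)=\sup_{0<v<\Delta}\{\mu(v)\alpha^2+\lambda(v)\beta^2\}. \tag{2}$$
When $\alpha>0$, the supremum is approached as $v\to\beta/\alpha$.

The regularizer is $\Phi(y)=\Psi(\alpha(y),\beta(y))$, which is homogeneous of degree two. Our object of study is
$$\mathcal K=\operatorname{cone}\{(yy^{\mathrm T},\tau)\mid y\in C\cap P,\ \tau\in\Re,\ \tau\ge\Phi(y)\}.$$
Its dual $\mathcal K^*$ is the cone of nonnegative regularized quadratic functions. It consists of the pairs $(F,\sigma)$ with $\sigma\ge0$ such that $y^{\mathrm T}Fy+\sigma\Phi(y)\ge0$ at all $y\in C\cap P$ where $\Phi$ is finite.

Two choices of the data are of particular interest. Write $y=(t,x)$.

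- In the **Euclidean case**, $e^{\mathrm T}y=t$, $R=0$ and $By=x$. Then $\Phi(1,x)=\varphi(\|x\|)$, and $(1,x)\in C$ means $\|x\|\le\Delta$.
- Let $q$ be a concave quadratic function whose upper level set $\{q\ge0\}$ is nonempty. By Lemmas 4 and 5 of [13], the homogenization of this set is a quadratic cone with form $\mathrm M(q)$. Taking $\Delta=\infty$ and $\varphi=0$ gives the setting of [13]. Taking instead $By=t$ and $\varphi(u)=u^2\log u^2$ gives the barrier $\Phi(1,x)=-\log q(x)$.

We need two facts from [13]. The first combines Propositions 3 and 4 there.

**Lemma 1** *Let $X\succeq0$ have rank $r$, and let $H$ be symmetric with $H\bullet X\ge0$. Then one can construct $X=\sum_{j=1}^r y_jy_j^{\mathrm T}$ with $y_j^{\mathrm T}Hy_j\ge0$ for all $j$. If $H\bullet X=0$, all these numbers are zero.*

The second fact is equation (28) of [13]. For $X\succeq0$ let
$$z_i=Xa_i\big/\sqrt{a_i^{\mathrm T}Xa_i},$$
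with $z_i=0$ if $Xa_i=0$. Then
$$X-z_iz_i^{\mathrm T}\succeq0,\qquad (X-z_iz_i^{\mathrm T})a_i=0, \tag{3}$$
and the rank drops by one if $z_i\neq0$.

## 3 Global Non-Convex Regularized Optimization

In the Euclidean case, consider for an arbitrary quadratic function $f$ the problem
$$(RP)\qquad \min\{f(x)+\varphi(\|x\|)\mid \|x\|\le\Delta,\ (1,x)\in P\}.$$
For $\Delta=\infty$, condition (1) covers a half-space and a nonempty slab.

**Proposition 1** *Suppose that $(RP)$ is feasible, and that $\Delta<\infty$ or $\varphi_\infty=\infty$. Then $(RP)$ has the same optimal value as*
$$\min\{\mathrm M(f)\bullet X+\tau\mid (X,\tau)\in\mathcal K,\ X_{00}=1\}. \tag{4}$$
*Let $(X,\tau)$ be optimal, and let $X=\sum_j y_jy_j^{\mathrm T}$ with $0\ne y_j\in C\cap P$ and $\sum_j\Phi(y_j)\le\tau$. Then each $y_j$ is a positive multiple of $(1,x_j)$ for a global minimizer $x_j$ of $(RP)$.*

**Proof.** The minimum in $(RP)$ exists by compactness or coercivity. Each feasible $x$ gives a feasible point of (4) with the same value.

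Conversely, a nonzero $y\in C$ with $\Phi(y)<\infty$ has $t>0$. So any decomposition of a feasible point of (4) has $y_j=t_j(1,x_j)$ with $\sum t_j^2=1$. Its value is at least the average $\sum t_j^2(f(x_j)+\varphi(\|x_j\|))$. Both claims follow. **Q.E.D.**

It remains to describe $\mathcal K$ and to find the vectors $y_j$.

## 4 Lower Bounds on the Regularization Term

Let $\mathcal X$ be the set of symmetric matrices $X$ with
$$X\succeq0,\qquad Q\bullet X\ge0,\qquad G\bullet X\le\Delta^2\,Q\bullet X,\qquad Xa_i\in C\cap P\quad(i=1,\dots,m).$$
The third condition is omitted if $\Delta=\infty$. These are semidefinite, second order cone and linear constraints. For $X\in\mathcal X$ write
$$A=Q\bullet X,\qquad \Gamma=G\bullet X .$$
We say that cut $i$ is **critical** if
$$\beta(z_i)^2A>\alpha(z_i)^2\,\Gamma .$$
In words, the ratio $\beta/\alpha$ is larger at $z_i$ than it is for $X$ as a whole. By (3) we have $\beta(z_i)^2\le\Gamma$. So for a critical cut,
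$$A_i:=A-\alpha(z_i)^2>0,\qquad \Gamma_i:=\Gamma-\beta(z_i)^2\ge0 .$$
Moreover $v_i:=\sqrt{\Gamma_i/A_i}$ satisfies
$$v_i<\sqrt{\Gamma/A}\le\Delta,\qquad \beta(z_i)>v_i\alpha(z_i).$$
Define
$$V_i(X)=\begin{cases}\Phi(z_i)+A_i\varphi(v_i)&\text{if cut $i$ is critical,}\\ \Psi(\sqrt A,\sqrt\Gamma)&\text{otherwise.}\end{cases} \tag{5}$$

**Lemma 2** *Let $\varphi$ be admissible, $X\in\mathcal X$ and $a=a_i$. Let finitely many pairs $(\alpha_j,\beta_j)$ in the domain of $\Psi$ and numbers $\ell_j\ge0$ satisfy*
$$\sum\alpha_j^2=A,\qquad\sum\beta_j^2=\Gamma,\qquad\sum\ell_j^2=a^{\mathrm T}Xa,$$
$$\sum\ell_j\alpha_j\le\alpha(Xa),\qquad\sum\ell_j\beta_j\ge\beta(Xa).$$
*Then $\sum\Psi(\alpha_j,\beta_j)\ge V_i(X)$.*

**Proof.** Both sides are linear in $\varphi$, and they agree for $\varphi=1$ and for $\varphi=u^2$.

Next take $\varphi(u)=(u-t)_+^2$ with $t\ge0$. The left side is then $S(t)=\sum(\beta_j-t\alpha_j)_+^2$. Call the right side $V(t)$. The triangle inequality gives $\sqrt\Gamma\le\sqrt{S(t)}+t\sqrt A$, which settles a cut that is not critical.

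For a critical cut, put $z=z_i$ and $v=v_i$, so that
$$V(t)=(\beta(z)-t\alpha(z))_+^2+A_i(v-t)_+^2 .$$
By the Cauchy–Schwarz inequality,
$$\sqrt{S(t)}\ge\frac{\sum\ell_j(\beta_j-t\alpha_j)}{\sqrt{a^{\mathrm T}Xa}}\ge\beta(z)-t\alpha(z).$$
Hence $S(t)\ge V(t)$ for $t\ge v$.

For $t<v$, let $\theta=t/v$. We claim that for $\alpha,\beta\ge0$,
$$(\beta-t\alpha)_+^2\ge(1-\theta)(\beta^2-tv\alpha^2)+\theta(\beta-v\alpha)_+^2, \tag{6}$$
with equality if $\beta\ge v\alpha$. Without the positive parts, (6) is an identity. This proves the claim for $\beta\ge t\alpha$. For $\beta<t\alpha$ the right side is nonpositive. Summing (6) over $j$ yields
$$S(t)\ge(1-\theta)(\Gamma-tvA)+\theta S(v)\ge(1-\theta)(\Gamma-tvA)+\theta V(v)=V(t).$$
The last step is the equality case of (6) for the pairs $(\alpha(z),\beta(z))$ and $(\sqrt{A_i},\sqrt{\Gamma_i})$.

Finally, let $\varphi$ be any admissible function, and let $0<\epsilon<M<\Delta$. Let $\tilde\varphi$ agree with $\varphi$ on $[\epsilon,M]$. Continue its derivative by $u\varphi'(\epsilon)/\epsilon$ on $[0,\epsilon]$, and by the left tangent of $\varphi'$ beyond $M$. Since $\varphi'(u)/u$ is nondecreasing, $\tilde\varphi'$ is convex. It vanishes at $0$, so
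$$\tilde\varphi(u)=c+c'u^2+\int(u-t)_+^2\,d\kappa(t)$$
for a finite nonnegative measure $\kappa$ on $[\epsilon,M]$. The lemma therefore holds for $\tilde\varphi$.

As $\epsilon\to0$ and $M\to\Delta$, the corresponding $\tilde\Psi$ converges pointwise to $\Psi$. Only the endpoints need checking.

- At $0$, we have $\tilde\varphi(0)=\mu(\epsilon)\to\varphi(0)$ by (2).
- If $\Delta<\infty$, then on $[M,\Delta)$ the function $\tilde\varphi'$ lies between a fixed affine function and $\varphi'$. Hence $\tilde\varphi(\Delta)\to\varphi(\Delta)$.
- If $\Delta=\infty$, then $\tilde\varphi_\infty=\varphi''_-(M)/2\to\varphi_\infty$.

Both sides of the inequality are finite sums of values of $\Psi$, so it passes to the limit. **Q.E.D.**

Formula (5) also makes sense for a merely continuous $\varphi$, as long as the values of $\alpha$ involved are positive. However, the bound is then no longer valid.

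**Proposition 2** *Let $\varphi:I\to\Re$ be continuous, and take the Euclidean case with $n=m=1$. Suppose that, for every cut $a_1$, every convex combination $(X,\tau)$ of points $(yy^{\mathrm T},\Phi(y))$ with $y=(1,x)\in C\cap P$ satisfies $\tau\ge V_1(X)$. Then $\varphi$ is admissible.*

**Proof.** Taking $a_1=0$ shows that $\varphi(\sqrt r)$ is convex.

Now let $v\ge0$ and $h>0$ with $v+3h\in I$. Take the cut $x\ge v$, and give the weights $3/4$ and $1/4$ to $x=v+h$ and $x=v+3h$. The cut is critical, with $\alpha(z_1)^2=3/4$, $\beta(z_1)/\alpha(z_1)=v+2h$ and $v_1=v$. So the hypothesis reads
$$\varphi(v+3h)-3\varphi(v+2h)+3\varphi(v+h)-\varphi(v)\ge0 .$$
A continuous function with nonnegative third differences has a convex derivative on the interior of its interval [1]. **Q.E.D.**

## 5 Dual Matrix Decompositions

### 5.1 A quadratic cone with non-intersecting cuts

For a ball, the first assertion below is the theorem of Burer and Yang [5]. We give a direct proof for all quadratic cones.

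**Lemma 3** *Let $L$ be any quadratic cone, with form $Q$, in which the cuts are non-intersecting. Suppose that $X\succeq0$, $Q\bullet X\ge0$ and $Xa_i\in L\cap P$ for all $i$. Then $X=\sum y_jy_j^{\mathrm T}$ with $y_j\in L\cap P$. If $m=1$, then $\operatorname{rank}(X)$ terms suffice.*

**Proof.** Suppose first that $Y\succeq0$, $Q\bullet Y\ge0$ and $Ya_i=0$. Lemma 1, with a choice of signs, decomposes $Y$ into $\operatorname{rank}(Y)$ vectors of $L\cap a_i^\perp\subseteq P$. This settles two *terminal* cases.

*Case (i): $z_i^{\mathrm T}Qz_i\le Q\bullet X$ for some $i$.* Use $z_i$ and decompose $Y=X-z_iz_i^{\mathrm T}$. This takes $\operatorname{rank}(X)$ terms.

*Case (ii): $a_i^{\mathrm T}Xa_j=0$ for some $i\ne j$.* Applying (3) twice shows that $W=X-z_iz_i^{\mathrm T}-z_jz_j^{\mathrm T}$ is positive semidefinite and annihilates $a_i$ and $a_j$. The numbers $z_i^{\mathrm T}Qz_i$, $z_j^{\mathrm T}Qz_j$ and $Q\bullet X$ are nonnegative. So for some $\theta\in[0,1]$, both
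$$z_iz_i^{\mathrm T}+\theta W\qquad\text{and}\qquad z_jz_j^{\mathrm T}+(1-\theta)W$$
have nonnegative inner product with $Q$. The first matrix annihilates $a_j$ and the second annihilates $a_i$, so both can be decomposed.

Suppose now that $X$ is not terminal. Then $z_i^{\mathrm T}Qz_i>0$ for each $i$, so $Xa_i$ is interior to $L$. Also $Q\bullet(X-z_iz_i^{\mathrm T})<0$, so $\operatorname{range}(X)\cap a_i^\perp$ contains a vector $p_i$ with $p_i^{\mathrm T}Qp_i<0$.

Move from $z_1$ in the direction $p_1$ to the last point $y$ in $L\cap P$. If $y^{\mathrm T}Qy>0$, then $a_j^{\mathrm T}y=0$ for some $j$. In that case continue in the direction $p_j$ to the boundary of $L$; this path stays in $L\cap a_j^\perp\subseteq P$. Neither path meets the origin, since $Q$ is positive at its start and negative on its direction. We thus find
$$0\ne y\in\operatorname{range}(X)\cap L\cap P,\qquad y^{\mathrm T}Qy=0 .$$

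Take the largest $s\ge0$ for which $X_s=X-syy^{\mathrm T}$ satisfies the hypotheses of the lemma. Note that $Q\bullet X_s=Q\bullet X$. If $X_s$ is not terminal, then all $X_sa_i$ are interior to $L$, and $a_i^{\mathrm T}X_sa_j>0$ for $i\neq j$. Maximality of $s$ then forces $y\notin\operatorname{range}(X_s)$. So $X_s$ is terminal or has smaller rank, and induction on the rank proves the first assertion.

For $m=1$ and $X$ not terminal, we tilt the cut instead. Since $e^{\mathrm T}Xa_1>0$, we have $e^{\mathrm T}Xe>0$. Hence there is a largest $s\ge0$ such that $a'=a_1-se$ satisfies $Xa'\in L$. Then $(Xa')^{\mathrm T}Q(Xa')=0$, so Case (i) applies to the single cut $a'$. The resulting vectors satisfy $a_1^{\mathrm T}y_j\ge se^{\mathrm T}y_j\ge0$. **Q.E.D.**

### 5.2 A decomposition that is optimal for all admissible regularizers

The following procedure makes no reference to $\varphi$.

**Procedure 1**

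**Input:** $X\in\mathcal X$.

**Output:** Vectors $y_j\in C\cap P$ with $X=\sum y_jy_j^{\mathrm T}$, such that for some $i$ we have $\sum\Phi(y_j)=V_i(X)$ for every admissible $\varphi$.

**Step 1** If no cut is critical, go to Step 2. Otherwise choose a critical cut $i$. Apply Lemma 1 to $X-z_iz_i^{\mathrm T}$, with $H=v_i^2Q-G$ if $v_i>0$ and $H=Q$ if $v_i=0$. Choose signs so that the vectors lie in $L$. Return them together with $z_i$.

**Step 2** If $A\Gamma>0$, apply Lemma 3 to $X$ and the cone $L_u$, where $u=\sqrt{\Gamma/A}$. If $A\Gamma=0$, apply it to $X$ and the cone $C$. Return the vectors found.

**Lemma 4** *Procedure 1 is correct. If $m=1$, it returns $\operatorname{rank}(X)$ vectors.*

**Proof.** In Step 1, the matrix $Y=X-z_iz_i^{\mathrm T}$ satisfies $Q\bullet Y=A_i>0$ and $G\bullet Y=v_i^2A_i$. So each vector from Lemma 1 has $y^{\mathrm T}Qy\ge0$ and, after the choice of sign, $\beta(y)=v_i\alpha(y)$. For $v_i=0$ this uses $G\bullet Y=0$ and $G\succeq0$. These vectors lie in $C\cap a_i^\perp\subseteq P$. Their values $\Phi(y)$ add up to $A_i\varphi(v_i)$, as required.

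In Step 2 with $A\Gamma>0$, no cut is critical, so $Xa_i\in L_u$ for all $i$. Also $L_u\subseteq C$ and $(u^2Q-G)\bullet X=0$. Thus Lemma 3 applies. The nonnegative numbers $u^2\alpha(y_j)^2-\beta(y_j)^2$ sum to zero, so they all vanish, and $\sum\Phi(y_j)=A\varphi(u)$.

If $A\Gamma=0$, then all $\alpha(y_j)$ vanish or all $\beta(y_j)$ vanish. Again $\sum\Phi(y_j)=\Psi(\sqrt A,\sqrt\Gamma)$.

The count follows from (3) and Lemmas 1 and 3. **Q.E.D.**

We arrive at the main result.

**Theorem 1** *Let $\varphi$ be admissible, and let the cuts satisfy (1). Then*
$$\mathcal K=\{(X,\tau)\mid X\in\mathcal X,\ \tau\ge V_i(X),\ i=1,\dots,m\}.$$
*Among all decompositions $X=\sum y_jy_j^{\mathrm T}$ with $y_j\in C\cap P$, that of Procedure 1 minimizes $\sum\Phi(y_j)$ for all admissible $\varphi$ simultaneously. The minimum is $\max_iV_i(X)$.*

**Proof.** Let $X=\sum y_jy_j^{\mathrm T}$ with $y_j\in C\cap P$. Then $Xa_i=\sum(a_i^{\mathrm T}y_j)y_j\in C\cap P$, and hence $X\in\mathcal X$. Put $\alpha_j=\alpha(y_j)$, $\beta_j=\beta(y_j)$ and $\ell_j=a_i^{\mathrm T}y_j$. Since $\alpha$ is concave, $\beta$ is convex, and both are homogeneous, the hypotheses of Lemma 2 hold. Therefore $\sum\Phi(y_j)\ge V_i(X)$ for every $i$.

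By Lemma 4, every $X\in\mathcal X$ has a decomposition that attains one of these bounds. Finally, $\mathcal K$ contains $(0,\tau)$ for all $\tau\ge0$. **Q.E.D.**

In particular, $\max_iV_i$ is a convex function on $\mathcal X$, which is not evident from (5). For $\varphi=0$, $\Delta=\infty$ and $m=1$, the theorem says that
$$\operatorname{cone}\{yy^{\mathrm T}\mid y\in L,\ a_1^{\mathrm T}y\ge0\}=\{X\succeq0\mid Q\bullet X\ge0,\ Xa_1\in L\}.$$
This is Theorem 3 of [13].

Theorem 1 also yields an S-procedure, in which $\varphi$ enters only through an inequality in two scalar variables.

**Corollary 1** *Let $n\ge2$, and let $\varphi$ be admissible with $\Delta<\infty$ or $\varphi_\infty=\infty$. Let $l$ be a nonconstant affine function that is positive at some point with $\|x\|<\Delta$. A quadratic function $f$ satisfies*
$$f(x)+\varphi(\|x\|)\ge0\quad\text{whenever }\|x\|\le\Delta\text{ and }l(x)\ge0$$
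*if and only if there are $\mu,\lambda,\gamma,\delta\in\Re$ and $\xi\in\Re^n$ with*
$$f(x)-\mu-\lambda\|x\|^2+2l(x)(\xi^{\mathrm T}x+\delta)-\gamma l(x)^2\ge0\quad\text{for all }x\in\Re^n,$$
$$\varphi(u)+\mu+\lambda u^2-2s(\|\xi\|u+\delta)+\gamma s^2\ge0\quad\text{for all }u\in I,\ s\ge0 .$$

**Proof.** For sufficiency, add the two inequalities with $u=\|x\|$ and $s=l(x)$.

For necessity, write $l(x)=a^{\mathrm T}(1,x)$ and use the Euclidean case. Define
$$\mathcal N=\operatorname{cone}\{(1,u^2,s,s^2,sw,\tau)\mid u\in I,\ s\ge0,\ w\in\Re^n,\ \|w\|\le u,\ \tau\ge\varphi(u)\},$$
$$\Lambda(X,\tau)=(Q\bullet X,\ G\bullet X,\ e^{\mathrm T}Xa,\ a^{\mathrm T}Xa,\ BXa,\ \tau).$$
Suppose that $X\succeq0$ and that $\Lambda(X,\tau)\in\mathcal N$, with weights $\theta_j$. Then $X\in\mathcal X$, and Lemma 2 applies with $(\alpha_j,\beta_j,\ell_j)=\sqrt{\theta_j}\,(1,u_j,s_j)$. By Theorem 1, $(X,\tau)\in\mathcal K$. As in Proposition 1, it follows that $\mathrm M(f)\bullet X+\tau\ge0$.

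Let $\bar X\succ0$ be the average of $(1,x)(1,x)^{\mathrm T}$ over a small ball on which $\|x\|<\Delta$ and $l>0$. Let $\bar\tau$ exceed the average of $\varphi(\|x\|)$ there. We claim that $\Lambda(\bar X,\bar\tau)$ is interior to $\mathcal N$.

If not, some nonzero element of $\mathcal N^*$ vanishes on it. Its $\tau$-coefficient must be zero. So it is a nonnegative function
$$\mu+\lambda u^2-2s(\xi^{\mathrm T}w+\delta)+\gamma s^2$$
that vanishes at $(u,s,w)=(\|x\|,l(x),x)$ for all $x$ in the ball. Minimality in $w$ gives $\xi^{\mathrm T}x=\|\xi\|\|x\|$ on the ball, whence $\xi=0$. Minimality in $s$ gives $\gamma l(x)=\delta$, whence $\gamma=\delta=0$. Then $\mu=\lambda=0$ as well, a contradiction.

Conic duality under this interior point condition [11, §16] gives $(\mathrm M(f),1)=(Z,0)+\Lambda^*\nu$ with $Z\succeq0$ and $\nu\in\mathcal N^*$. Write $\nu=(\mu,\lambda,-2\delta,\gamma,-2\xi,1)$. The conditions on $Z$ and $\nu$ are the two stated inequalities. **Q.E.D.**

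## 6 LMI Characterizations

We now replace the inequality $\tau\ge V_i(X)$ by LMIs in the moments of the scalar $u=\beta/\alpha$. Polynomials in the norm are also used in [17], for problems without constraints. With a cut we need a second set of moments, weighted by $a_i^{\mathrm T}y$.

### 6.1 Certificates

Let $\chi\ge0$ be a function on $I$, and let $w\in I$. A **certificate** for $\chi$ at $w$ consists of a function $\omega$ and numbers $b,b'\ge0$ such that
$$bu-b'\le\omega(u)\ \text{ and }\ \omega(u)^2\le\chi(u)\ \text{ on }I,\qquad bw-b'=\sqrt{\chi(w)}. \tag{7}$$
Certificates can be added. If $\chi=\sum\chi^{(j)}$, combine certificates for the summands with the weights $\sqrt{\chi^{(j)}(w)/\chi(w)}$. By the Cauchy–Schwarz inequality, the result is a certificate for $\chi$. If $\chi(w)=0$, take $\omega=0$ and $b=b'=0$.

A finite-dimensional space $\mathcal U$ of functions on $I$, containing $1$ and $u$, is **sufficient** for $\varphi$ if, whenever $0<v<w\in I$, the function $\chi_v$ has a certificate at $w$ with $\omega\in\mathcal U$. Since $\chi_v$ is linear in $\varphi$, a sum of sufficient spaces is sufficient for the sum of the regularizers.

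Let $\mathcal W$ be a finite-dimensional space that contains $\varphi$ and all products of two elements of $\mathcal U$. For $X\in\mathcal X$ and $a=a_i$, consider the following conditions on linear functionals $h$ on $\mathcal W$ and $\eta$ on $\mathcal U$:

- **(a)** $h$ and $\eta$ are nonnegative on functions that are nonnegative on $I$;
- **(b)** $h(1)=Q\bullet X$, $\ h(u^2)=G\bullet X$, $\ h(\varphi)\le\tau$;
- **(c)** $h(\omega^2)+2s\,\eta(\omega)+s^2a^{\mathrm T}Xa\ge0$ for all $\omega\in\mathcal U$ and $s\in\Re$;
- **(d)** $\|(RXa,\eta(1))\|\le e^{\mathrm T}Xa$ and $\|BXa\|\le\eta(u)$.

Condition (c) is an LMI of order $\dim\mathcal U+1$.

**Lemma 5** *If $\varphi$ is admissible and $\mathcal U$ is sufficient, then (a)–(d) imply $\tau\ge V_i(X)$.*

**Proof.** For $0<v<\Delta$, conditions (a) and (b) give
$$\tau-\mu(v)A-\lambda(v)\Gamma\ge h(\chi_v)\ge0 .$$
If the cut is not critical, the claim follows from (2).

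Otherwise put $z=z_i$, and take a certificate for $\chi_v$ at some $w>v$. By (a), (c) and (d),
$$\sqrt{h(\chi_v)}\ge\sqrt{h(\omega^2)}\ge\frac{\eta(\omega)}{\sqrt{a^{\mathrm T}Xa}}\ge b\beta(z)-b'\alpha(z).$$
If $\alpha(z)>0$, choose $w=\beta(z)/\alpha(z)$, which exceeds $v_i$. For $v<w$ the right side is then $\alpha(z)\sqrt{\chi_v(w)}$. If $\alpha(z)=0$, then $\Delta=\infty$; use $b\ge\sqrt{\chi_v(w)}/w$ and let $w\to\infty$. In both cases,
$$h(\chi_v)\ge\Phi(z)-\mu(v)\alpha(z)^2-\lambda(v)\beta(z)^2 .$$
Thus $\tau\ge\Phi(z)+\mu(v)A_i+\lambda(v)\Gamma_i$ for all $v>0$ close to $v_i$. Letting $v\to v_i$ completes the proof. **Q.E.D.**

### 6.2 Powers

We write $\chi_v$ as a sum of squares of binomials, as in Reznick's treatment of the arithmetic-geometric inequality [10]. Here each binomial must also lie above its tangents, which restricts the exponents.

**Lemma 6** *Let $p>2$ be rational. Choose an integer $k=2^jd$, with integers $j\ge0$ and $d\ge1$, such that $2^{-j}\le p/2-1$ and $N=kp/2$ is an integer. Then the polynomials of degree at most $N$ in $s=u^{1/k}$ form a sufficient space for $\varphi(u)=u^p$.*

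**Proof.** It suffices to work on $[0,\infty)$. By scaling we may take $v=1$, so that $w>1$.

First consider $\omega(u)=u^\rho-u^{\rho'}$ with $\rho\ge1$ and $0\le\rho'<\rho$. It is convex on $[1,\infty)$, because $\rho(\rho-1)\ge\max\{0,\rho'(\rho'-1)\}$. On $[0,1]$ it lies above its tangent at $1$. For $\rho'\le1$ this follows from convexity. For $\rho'>1$ it follows from
$$u^{\rho'}-u^\rho\le(\rho-\rho')(-u\log u)\le(\rho-\rho')(1-u).$$
So $\omega$ lies above its tangent at $w$ on all of $[0,\infty)$. This tangent has positive slope and is negative at $0$. Together with $\omega$ it forms a certificate for $\omega^2$ at $w$.

It remains to write $\chi_1$ as a nonnegative combination of such squares, with $k\rho$ and $k\rho'$ integers at most $N$. Put $D_i=s^{2i}-s^{2k}$, and note that $k+d\le N$. Then
$$\frac{\chi_1}{N-k}=\frac{D_0}k+\frac{D_N}{N-k}=\Big(\frac{D_0}k-\frac{D_{k-d}}d\Big)+\frac{D_{k-d}+D_{k+d}}d+\Big(\frac{D_N}{N-k}-\frac{D_{k+d}}d\Big).$$
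The first term is the telescoping sum of $(s^k-s^{k-2\delta})^2/(2\delta)$ over $\delta=d,2d,4d,\dots,k/2$; it is zero if $k=d$. The second is $(s^{k+d}-s^{k-d})^2/d$.

The third term compares two chord slopes of the sequence $D_i$, both starting from $D_k=0$. It is therefore a nonnegative combination of the second differences
$$D_{i+1}-2D_i+D_{i-1}=(s^{i+1}-s^{i-1})^2,\qquad k<i<N.$$
In every binomial used, the larger exponent of $s$ lies between $k$ and $N$. **Q.E.D.**

### 6.3 Polynomials

**Lemma 7** *Every admissible polynomial has a sufficient space whose elements, on each interval of a fixed finite partition of $I$, are Laurent polynomials in $\sqrt u$. No negative powers occur on the interval containing $0$.*

**Proof.** Admissibility gives $\varphi'(0)\le0$. The terms of degree at most two contribute $-\varphi'(0)(u-v)^2/(2v)$ to $\chi_v$, and a multiple of $u-v$ is a certificate for this. The remaining part of $\varphi$ is again admissible. So assume that
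$$\varphi=\sum_{j=r}^{r'}\varphi_ju^j,\qquad r\ge3,\qquad \varphi_r\varphi_{r'}\neq0 .$$
Since $\varphi'''\ge0$, we have $\varphi_r>0$, and also $\varphi_{r'}>0$ if $\Delta=\infty$. A direct computation gives $\chi_v(u)=(u-v)^2K(u,v)$, where
$$K(u,v)=\sum_j\varphi_j\Big(u^{j-2}+2vu^{j-3}+\dots+(j-2)v^{j-3}u+\big(\tfrac j2-1\big)v^{j-2}\Big). \tag{8}$$
We use this formula for $v=0$ as well. By Taylor's formula,
$$K(u,v)=\int_0^1(1-\theta)\varphi''(v+\theta(u-v))\,d\theta-\lambda(v).$$
So $K$ is strictly increasing in $u$. It is nonnegative, and hence positive for $u>0$.

Let $g(u)=(u-v)\sqrt{K(u,v)}$. The expression $2\chi_v\chi_v''-(\chi_v')^2$ vanishes at $v$ and has derivative $2\chi_v\varphi'''$. It is therefore positive for $u>v$, which means that $g''>0$ there. For $u\le v$, monotonicity of $K$ shows that $g$ lies above its tangent at $v$. Thus the tangent $T_w$ of $g$ at $w>v$ lies below $g$ on $I$, and it has the form $bu-b'$ with $b,b'\ge0$.

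It suffices to find, on each interval $J$ of a fixed partition, a function $\omega$ with
$$T_w\le\omega,\qquad|\omega|\le|g|\qquad\text{on }J, \tag{9}$$
taken from a fixed finite-dimensional space of the stated kind. If $J$ lies to the right of $w$, take $\omega=T_w$. If $J$ lies to the left of $v$, take $\omega=0$. If $v<\sup J<w$, then $T_w\le T_{\sup J}$ on $J$. So we may assume that $w\in\operatorname{cl}J$ and $v<w$.

*The end intervals.* These are $J=[0,\epsilon]$ and, if $\Delta=\infty$, $J=[M,\infty)$. Write $K=\sum_iK_i(v)u^i$. By (8), the following holds for small $\epsilon$ and some fixed $v_0$.

- On $[0,\epsilon]$ we have $K=\sum_{i<r-2}K_i(v)u^i+u^{r-2}E(u,v)$. Here these $K_i(v)$ are nonnegative, and $E$ is a polynomial with $E(0,0)=\varphi_r$.
- On $[M,\infty)$ with $v\ge v_0$, all $K_i(v)$ are nonnegative.
- On $[M,\infty)$ with $v\le v_0$, we have $K=u^{r'-2}E(1/u,v)$ for a polynomial $E$ with $E(0,v)=\varphi_{r'}$.

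To each term of $K$ we attach a function $\zeta\ge0$. For a term $K_i(v)u^i$, let $\zeta$ be its square root.

For a term $u^{2\nu}E(x,v)$, where $x=u$ or $x=1/u$ and $\nu>0$, let $\zeta=u^\nu\tilde E(x)$. Here $\tilde E$ is the tangent of $\sqrt{E(\cdot,v)}$ at $x(w)$, minus $c\,(x-x(w))^2$. A fixed constant $c$ ensures $\tilde E\le\sqrt E$. For small $\epsilon$ and large $M$, the function $\tilde E$ is bounded away from zero and has bounded derivatives, uniformly in $v$ and $w$. Therefore
$$u\zeta'=u^\nu\big(\nu\tilde E+O(x)\big),\qquad (u^2\zeta')'=u^\nu\big(\nu(\nu+1)\tilde E+O(x)\big).$$
We can thus fix $\epsilon$ and $M$ so that every $\zeta$ satisfies $\zeta'\ge0$ and $(u^2\zeta')'\ge0$ on $J$.

Let $\omega_j=(u-v)\zeta_j$, where $j$ runs over the terms. For $u\ge v$,
$$\omega_j''=\frac vu\,2\zeta_j'+\Big(1-\frac vu\Big)\frac{(u^2\zeta_j')'}u\ge0 .$$
For $u\le v$ in $J$, the function $\omega_j$ lies above its tangent at $v$, since $\zeta_j$ is nondecreasing. So $\omega_j$ lies above its tangent at $w$ throughout $J$. Moreover $\sum\omega_j^2\le g^2$, with agreement to first order at $w$. Hence $\omega=\sum_j\omega_j(w)\,\omega_j/g(w)$ has the tangent $T_w$ at $w$ and satisfies (9).

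*The middle part.* This is $[\epsilon,M]$, where $M=\Delta$ if $\Delta<\infty$. Consider the compact semialgebraic set given by $u,w\in[\epsilon,M]$ and $0\le v\le\min\{u,w\}$. On it, $g(u)-T_w(u)$ is continuous, semialgebraic and nonnegative, and it vanishes only for $u=w$. The Łojasiewicz inequality [2, §2.6] provides an integer $j\geq 1$ and a constant $c$ such that
$$(u-w)^{2j}\le c\,(g(u)-T_w(u))$$
on this set.

The function $\sqrt K$ is smooth and positive on $[\epsilon,M]\times[0,M]$. Let $\zeta$ be its Taylor polynomial in $u$ at $w$ of degree $2j+1$, minus $c'(u-w)^{2j+2}$. A fixed constant $c'$ ensures
$$0\le\sqrt K-\zeta\le2c'(u-w)^{2j+2}.$$
Partition $[\epsilon,M]$ into intervals so short that on each of them $\zeta\ge0$ and $2cc'M(u-w)^2\le1$. Then $\omega=(u-v)\zeta$ satisfies $|\omega|\le|g|$. For $u\ge v$ we have $g-\omega\le g-T_w$. For $u\le v$ we have $\omega\ge g\ge T_w$. This proves (9). **Q.E.D.**

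**Theorem 2** *Let the cuts satisfy (1), and let*
$$\varphi(u)=\pi(u)+\sum_j\sigma_ju^{p_j},$$
*where $\pi$ is an admissible polynomial and the sum is finite, with $\sigma_j>0$ and rational $p_j>2$. Then $\mathcal K$ is the projection of the set defined by $X\in\mathcal X$ and, for each cut, two second order cone constraints and a system of LMIs whose size depends only on $\varphi$ and $\Delta$. Consequently, $\mathcal K^*$ is also the projection of a set defined by LMIs.*

**Proof.** Lemmas 6 and 7 give a sufficient space $\mathcal U$. Enlarge $\mathcal U$ and $\mathcal W$ to contain all functions that, on each interval of a fixed partition, are Laurent polynomials in some $u^{1/k}$ with exponents in a fixed range. On the interval containing $0$ we use only nonnegative exponents.

Condition (a) then says that finitely many vectors lie in duals of cones of univariate polynomials nonnegative on an interval. These duals are described by LMIs [7]. Impose (a)–(d) once for each cut. By Lemma 5 and Theorem 1, every solution has $(X,\tau)\in\mathcal K$.

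Conversely, let $X=\sum y_jy_j^{\mathrm T}$ with $y_j\in C\cap P$ and $\sum\Phi(y_j)\le\tau$. Put $\alpha_j=\alpha(y_j)$, $\beta_j=\beta(y_j)$ and $\ell_j=a^{\mathrm T}y_j$, and define
$$h(\omega)=\sum_{\alpha_j>0}\alpha_j^2\,\omega(\beta_j/\alpha_j),\qquad \eta(\omega)=\sum_{\alpha_j>0}\ell_j\alpha_j\,\omega(\beta_j/\alpha_j).$$
If $\Delta<\infty$ or $\varphi_\infty=\infty$, then $\alpha_j=0$ implies $\beta_j=0$. Conditions (a) and (b) are then clear. The expression in (c) is a sum of squares, and (d) follows as in the proof of Theorem 1.

In the remaining case $\varphi$ is a polynomial of degree at most two. Take for $\mathcal U$ and $\mathcal W$ the polynomials of degree at most one and two. Let a term with $\alpha_j=0$ add $\beta_j^2$ times the coefficient of $u^2$ to $h$, and $\ell_j\beta_j$ times the coefficient of $u$ to $\eta$. Then (a)–(d) hold for the same reasons.

The last assertion holds because the class of projections of LMI sets is closed under duality [9]. **Q.E.D.**

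### 6.4 Cubic regularization

For $p=3$, Lemma 6 applies with $k=2$, $N=3$ and $s=\sqrt u$, and
$$\chi_1=(s^3-s)^2+\tfrac12(s^2-1)^2 .$$
The proof of Lemma 5 uses the positivity of $h$ only for $\chi_v$ and $\chi_v-\omega^2$. By Lagrange's identity these are sums of squares of elements of $\mathcal U$, so this part of (a) follows from (c). Since $\alpha$ is linear in the Euclidean case, the first condition in (d) can be imposed as an equation.

Write $h_j=h(s^j)$ and $\eta_j=\eta(s^j)$. For $\sigma>0$, the minimum of $f(x)+\sigma\|x\|^3$ over a nonempty half-space $a^{\mathrm T}(1,x)\ge0$ is then the optimal value of
$$\begin{array}{ll}
\text{minimize}&\mathrm M(f)\bullet X+\sigma h_6\\[2pt]
\text{subject to}&X\succeq0,\quad X_{00}=h_0=1,\quad\operatorname{tr}X=1+h_4,\\[2pt]
&(Xa)_0=\eta_0,\quad\|((Xa)_1,\dots,(Xa)_n)\|\le\eta_2,\\[4pt]
&\begin{bmatrix}h_0&h_1&h_2&h_3&\eta_0\\h_1&h_2&h_3&h_4&\eta_1\\h_2&h_3&h_4&h_5&\eta_2\\h_3&h_4&h_5&h_6&\eta_3\\\eta_0&\eta_1&\eta_2&\eta_3&a^{\mathrm T}Xa\end{bmatrix}\succeq0,\quad
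\begin{bmatrix}\eta_0&\eta_1\\\eta_1&\eta_2\end{bmatrix}\succeq0,\quad
\begin{bmatrix}\eta_1&\eta_2\\\eta_2&\eta_3\end{bmatrix}\succeq0 .
\end{array}$$
Procedure 1 recovers a global minimizer from any optimal $X$.

A simpler relaxation would keep the constraints $X\in\mathcal X$ of [13] and replace $\|x\|^3$ by $(G\bullet X)^{3/2}$. This is not exact. Take $n=1$, $f(x)=x-2x^2$, $\sigma=1$, $\Delta=2$ and the cut $x\ge0$. The objective is $x(x-1)^2$, with minimum $0$. The matrix
$$X=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}$$
lies in $\mathcal X$ and gives the simpler relaxation the value $-1/2$. Here the cut is critical, and the correct regularization term is $V_1(X)=2$ rather than $1$.

## 7 Conclusion

Theorem 1 places the result of Sturm and Zhang, and its extension to non-intersecting cuts, in a family indexed by the admissible regularizers. One decomposition serves the whole family, and the ratio $\beta/\alpha$ takes at most two values on it. By Theorem 2, the regularized subproblem $(RP)$ with $\varphi(u)=\sigma u^p$, $\sigma>0$, is an SDP for every rational $p>2$ whenever the cuts are non-intersecting.

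The results have three limits. They do not cover cuts that cross inside $C$. Proposition 2 rules out formula (5) for other regularizers, but it does not rule out a different description. Finally, the LMI description is proved only for the class in Theorem 2, and we do not know whether every admissible semialgebraic regularizer has one.
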